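\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Two half-spaces suffice: optimal acceleration of subgradient projections via anchored surrogate constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Near the optimal level, the feasibility problems produced by a level set scheme become arbitrarily thin. Subgradient projections can then need order $1/\varepsilon$ steps to reach accuracy $\varepsilon$, even for quadratic constraints. Surrogate constraint perturbations, which project onto the intersection of two half-spaces, were proposed as a remedy, but their gain was quantified only for a single step.

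We show that two half-spaces give an exponential speed-up if the point being projected is held fixed and perturbations are triggered by a distance test. For every finite system of smooth convex inequalities with a nonempty bounded solution set and quadratic growth, the method needs $O(\log^2(1/\varepsilon))$ subgradients. It stores a constant number of vectors and requires neither a constraint qualification nor strict complementarity. Its bound involves the dimension and the number of constraints only through four geometric constants. In high dimension the bound is optimal, up to an absolute factor, among all deterministic subgradient methods with any amount of memory.

By nesting the construction we also determine the complexity of nonsmooth convex problems whose slopes form finitely many well separated clusters. Each gap between clusters costs its logarithm instead of its square.

\medskip\noindent
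\textbf{Keywords} Projection methods $\cdot$ surrogate constraint $\cdot$ zigzagging $\cdot$ quadratic growth $\cdot$ oracle complexity
\end{abstract}

\section{Introduction}

This paper concerns the convex program
\begin{equation}\label{eq:P}
\text{Minimize } f(x)\quad\text{s.t. } g_j(x)\le 0,\quad j=1,\dots,m,
\end{equation}
on $\R^n$, with optimal value $t^*$. We have in mind problems for which $m$ and $n$ are so large that only a few vectors should be stored and combined.

The \emph{level set scheme} of \cite{gkrs} replaces \eqref{eq:P} by convex feasibility problems (CFPs) with decreasing bounds on $f$ and treats each by subgradient projections. We measure progress by a single convex function $\Phi$ with minimum $\Phi^*$. For a consistent CFP, $\Phi$ is the largest constraint violation. In particular, if $t^*$ is known we take $\Phi=\max\{0,f-t^*,g_1,\dots,g_m\}$. If $t^*$ is unknown and \eqref{eq:P} has Lagrange multipliers with sum at most $\omega-1$, we take
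\begin{equation}\label{eq:pen}
\Phi=f+\omega\max\{0,g_1,\dots,g_m\}.
\end{equation}
In both cases $\Phi(x)-\Phi^*\le\varepsilon$ implies $f(x)\le t^*+\varepsilon$ and $g_j(x)\le\varepsilon$ for all $j$.

The set $\{\Phi\le\Phi^*+\varepsilon\}$ typically has width $\varepsilon$ in some directions and $\sqrt\varepsilon$ in the others, and subgradient projections zigzag across it. Bonacker, Gibali and K\"ufer \cite{bgk} perturb the iteration whenever two successive steps nearly oppose each other. Their \emph{surrogate constraint perturbation}, which builds on \cite{dudek} and is related to the deflected subgradients of \cite{cfm}, projects onto the intersection of the current half-space and a half-space determined by the preceding step. They prove an improved estimate for one step and report substantial savings in intensity-modulated radiation therapy (IMRT). This raises the question whether such inexpensive steps can change the order of convergence when many constraints are in conflict.

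Fast convergence is known for methods with more memory. Projection onto several stored half-spaces is the basis of bundle-level and Polyak minorant methods \cite{db,kiwiel,lan}. Zhang and Sra \cite{zs} prove linear convergence under quadratic growth if one half-space is stored for each smooth piece of $\Phi$, with a worst-case bound quadratic in the number of pieces. Accelerated and proximal versions appear in \cite{lz1,lz2}. The closest result with constant memory is due to Davis and Jiang \cite{dj}. Their randomized method, which also covers nonconvex functions, locally needs $O(\log^3(1/\varepsilon))$ subgradients. It assumes a smooth active manifold and strict complementarity.

We answer the question with a modified surrogate constraint step. Our first result (Theorem \ref{thm:main}) is the bound
\begin{equation}\label{eq:intro}
O\Big(\frac{b^2}{a^2}\,\frac{R^2}{r^2}\,\log^2\frac1\varepsilon\Big),\qquad \varepsilon\to0,
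\end{equation}
on the number of subgradients. Here $b/a$ measures the conditioning of $\Phi$ across its valley and $R/r$ the conditioning along it. These constants exist for every finite maximum of smooth convex functions with quadratic growth and a bounded set of minimizers, however degenerate the active constraints are (Proposition \ref{prop:smooth}). Some modification is necessary: Section \ref{sec:example} gives four quadratic inequalities on which the methods of \cite{bgk} need order $1/\varepsilon$ steps.

Our second result (Theorem \ref{thm:lower}) is that \eqref{eq:intro} is optimal in all three factors, in high dimension, for deterministic methods that access $\Phi$ through values and subgradients. Thus a linear rate depending only on these constants is impossible. In the worst case, storing all half-spaces gains only a constant factor over storing two.

Our third result (Theorems \ref{thm:multi} and \ref{thm:multilower}) treats valleys within valleys. If the slopes of $\Phi$ lie in $s$ well separated intervals $[a_j,b_j]$, the complexity is
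\[
\prod_{j=1}^{s}\frac{b_j^2}{a_j^2}\ \prod_{j=1}^{s-1}\log\frac{b_j}{b_{j+1}}\ \log\frac1\varepsilon
\]
up to factors depending only on $s$. The classical bound for subgradient projections is $(b_1/a_s)^2\log(1/\varepsilon)$. A logarithmic dependence on spectral gaps is familiar from conjugate gradients, and Kelner et al.\ \cite{bsls} established it for sums of smooth strongly convex functions on orthogonal subspaces. We need neither smoothness nor separability.

Several ingredients are classical. Projecting a fixed point onto two half-spaces goes back to Haugazeau \cite{haug} and is standard in level methods \cite{kiwiel,lan}. The geometric growth in Lemma \ref{lem:run} is a counterpart of the linear convergence of von Neumann's algorithm \cite{ef}, and a similar mechanism drives \cite{dj}. Our perturbation is a form of the ravine step of Gelfand and Tsetlin \cite{gt}, analyzed by the perceptron argument \cite{nov}. Pairs of inequalities are combined recursively in Chubanov's method \cite{chub}. The lower bounds use resisting oracles and zero-chains \cite{cdhs,ny}.

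Section \ref{sec:prelim} describes the geometry of the problems. Section \ref{sec:pert} develops the method and proves the upper and lower bounds. Section \ref{sec:demo} discusses an explicit feasibility problem and the IMRT model.

\section{Preliminaries}\label{sec:prelim}

Norms are Euclidean, $B(z,\rho)$ is a closed ball, and $P_C$ is the metric projection onto $C$. A \emph{call} at $x$ returns $\Phi(x)$ and an arbitrary subgradient of $\Phi$ at $x$. A \emph{cut} of a convex function $\varphi$ is an affine function $\ell\le\varphi$. Linearizations are cuts, and so are convex combinations of cuts.

\begin{definition}\label{def:valley}
Let $0<a\le b$ and $0<r\le R$. A convex function $\Phi:\R^n\to\R$ with minimum $\Phi^*$ has a \emph{quadratic valley} with constants $(a,b,r,R)$ up to height $\Delta_0$ if there is an affine subspace $M$ with the following properties.
\begin{itemize}
\item[(V1)] $\Phi(x)-\Phi^*\ge a\dist(x,M)$ for all $x$.
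\item[(V2)] If $0<\Delta\le\Delta_0$ and $\Phi(y)-\Phi^*\le\Delta$, there is $z\in M$ with $\|y-z\|\le R\sqrt\Delta$ such that $\Phi-\Phi^*\le\Delta/16$ on $M\cap B(z,r\sqrt\Delta)$, and all subgradients on $B(z,R\sqrt\Delta)$ have norm at most $b$.
\end{itemize}
\end{definition}

The subspace $M$ is unknown to the algorithm. The center $z$ need not be a minimizer, and this freedom lets us dispense with strict complementarity.

\begin{proposition}\label{prop:smooth}
Let $\Phi=\max_{i\in I}\varphi_i$, where $I$ is finite and each $\varphi_i$ is convex with locally Lipschitz gradient. Suppose that the set $X^*$ of minimizers is nonempty and bounded, and that $\Phi-\Phi^*\ge\mu\dist(\cdot,X^*)^2$ near $X^*$ for some $\mu>0$. Then for every $\Delta_0>0$ the function $\Phi$ has a quadratic valley up to height $\Delta_0$.
\end{proposition}

\begin{proof}
Assume $\Phi^*=0$. The set $\{\Phi\le\Delta_0\}$ is compact, so after decreasing $\mu$ the growth inequality holds on all of it. Fix $x^*\in X^*$ and write $p_i=\nabla\varphi_i(x^*)$. By optimality, some convex combination $\sum\lambda_ip_i$ over the indices active at $x^*$ vanishes. Choose one with maximal support $I_0$, and put
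\[
V=\operatorname{span}\{p_i:i\in I_0\},\qquad M=x^*+V^\perp .
\]
Since $\lambda_i>0$ on $I_0$, every element of $V$ is a nonnegative combination of the $p_i$, $i\in I_0$. Hence $\max_{i\in I_0}\langle p_i,v\rangle\ge a\|v\|$ on $V$ for some $a>0$. Now (V1) follows from $\varphi_i(x)\ge\langle p_i,x-x^*\rangle$ for $i\in I_0$.

Let $\bar x\in X^*$ and $i\in I_0$. Then $0\ge\varphi_i(\bar x)\ge\langle p_i,\bar x-x^*\rangle$. The $\lambda$-average of the right sides is zero, so equality holds throughout. Therefore $\bar x\in M$, and $\bar x$ minimizes $\varphi_i-\langle p_i,\cdot\rangle$. We conclude that
\begin{equation}\label{eq:const}
\varphi_i(\bar x)=0,\qquad\nabla\varphi_i(\bar x)=p_i\in V\qquad(i\in I_0).
\end{equation}

There is $u\in V^\perp$ with $\langle p_i,u\rangle<0$ for all active $i\notin I_0$. Otherwise, by Gordan's theorem, a convex combination of these $p_i$ would lie in $V$, which would give a vanishing convex combination with support larger than $I_0$. Moving slightly from $x^*$ along $u$, we obtain $\hat z\in M$ and $r_0>0$ such that $\varphi_i\le0$ on $B(\hat z,r_0)$ for all $i\notin I_0$.

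Let $d$ be the diameter of the convex hull of $X^*\cup B(\hat z,r_0)$, and let $L>0$ be a Lipschitz constant of all gradients on this hull. Put $c=\min\{\Delta_0^{-1/2},(4d\sqrt L)^{-1}\}$. Given $y$ and $\Delta$ as in (V2), set
\[
\bar x=P_{X^*}(y),\qquad\theta=c\sqrt\Delta\le1,\qquad z=(1-\theta)\bar x+\theta\hat z .
\]
On $M\cap B(z,\theta r_0)$ we have $\varphi_i\le0$ for $i\notin I_0$ by convexity, and $\varphi_i\le L\theta^2d^2\le\Delta/16$ for $i\in I_0$ by \eqref{eq:const}. So we may take $r=cr_0$ and $R=\mu^{-1/2}+cd$. All balls $B(z,R\sqrt\Delta)$ lie in one bounded set, which provides $b\ge a$.
\end{proof}

Definition \ref{def:valley} is not limited to finitely many smooth pieces. It also holds, with $M=x^*+\partial\Phi(x^*)^\perp$ and $z=x^*$, if $\Phi$ grows quadratically away from a unique minimizer $x^*$, zero lies in the relative interior of $\partial\Phi(x^*)$, and $\Phi-\Phi^*=O(\|x-x^*\|^2)$ on $M$ near $x^*$.

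\section{Perturbation of the subgradient projection method}\label{sec:pert}

We first introduce the two steps from which the method is built. We then combine them with a level set scheme, nest them, and prove that the resulting bounds are optimal.

\subsection{The anchored surrogate constraint step}

Let $\varphi$ be convex. A \emph{cut oracle} returns at each point $x$ a cut $\ell$ of $\varphi$. We call $\ell(x)$ its \emph{value} at $x$. Until Section \ref{sec:nested} the cut is simply a linearization, with value $\varphi(x)$.

A \emph{run} has a parameter $a>0$ and an \emph{anchor} $y$ whose cut $\ell_0$ has value $F>0$. Put
\[
t=F/4,\qquad S_1=\ell_0,\qquad x^1=P_{\{S_1\le t\}}(y),
\]
and do the following for $k=1,2,\dots$
\begin{enumerate}
\item Obtain the cut $\ell_k$ at $x^k$. Put $F_k=\ell_k(x^k)$ and $\sigma_k=\|x^k-y\|$.
\item If $a\sigma_k\ge2(F+F_k)$, stop and call the run \emph{flat}. Otherwise, if $F_k\le F/2$, stop and call it a \emph{descent run}.
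\item Compute, with Lagrange multipliers $\alpha,\beta\ge0$,
\begin{align*}
x^{k+1}&=P_{\{S_k\le t\}\cap\{\ell_k\le t\}}(y)=y-\alpha\nabla S_k-\beta\nabla\ell_k,\\
S_{k+1}&=(\alpha S_k+\beta\ell_k)/(\alpha+\beta).
\end{align*}
\end{enumerate}
If the last point of a descent run becomes the next anchor, its cut is reused.

Step 3 has a closed form and costs $O(n)$ operations. For $k=1$ and normals forming an obtuse angle, it is the surrogate constraint step of \cite{bgk}. Afterwards the surrogate half-space is determined by the whole displacement $x^k-y$, whereas \cite{bgk} uses only the last step.

\begin{lemma}\label{lem:run}
Suppose that $Z=\{\varphi\le F/4\}$ is nonempty.
\begin{itemize}
\item[(a)] The run is well defined. Each $S_k$ is a cut, $S_k(x^k)=F/4$, and $y-x^k=\lambda_k\nabla S_k\neq0$ with $\lambda_k>0$. For all $z\in Z$,
\[
\langle x^k-y,z-x^k\rangle\ge0,\qquad\|x^k-z\|^2+\sigma_k^2\le\|y-z\|^2 .
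\]
\end{itemize}
Suppose also that $M$ is an affine subspace with direction space $U$, that $\kappa=b/a\ge1$, and that each cut $\ell$ received so far, at a point $x$, satisfies
\begin{equation}\label{eq:oracle}
\|\nabla\ell\|\le b,\qquad\ell(x)\ge a\dist(x,M).
\end{equation}
\begin{itemize}
\item[(b)] If $x^k$ is computed, then $k\le1+290\kappa^2\ln\big(4b\sigma_k/(3F)\big)$.
\item[(c)] A descent run ends with $k\le144\kappa^2$.
\item[(d)] If a flat run ends at $x^k$, then $d=(x^k-y)/\sigma_k$ satisfies $\|P_Ud\|\ge\sqrt3/2$.
\end{itemize}
\end{lemma}

\begin{proof}
We prove (a) by induction. The polyhedron onto which $y$ is projected contains $Z$ but not $y$. Thus multipliers exist, and their sum $\lambda_k$ is positive. Complementary slackness gives $S_k(x^k)=t$. It follows that
\begin{equation}\label{eq:half}
\{S_k\le t\}=\{z:\langle x^k-y,z-x^k\rangle\ge0\}.
\end{equation}
This half-space again contains $Z$ but not $y$. Both inequalities in (a) follow.

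We have $\sigma_1\ge3F/(4b)$. If the run continues after $x^k$, then $F_k>F/2=2t$ and $a\sigma_k<6F_k$. Moreover $\|x^{k+1}-x^k\|\ge(F_k-t)/b\ge F_k/(2b)$. Since $x^{k+1}$ belongs to \eqref{eq:half},
\[
\sigma_{k+1}^2\ge\sigma_k^2+\frac{F_k^2}{4b^2}\ge\sigma_k^2+\max\Big\{\frac{\sigma_k^2}{144\kappa^2},\frac{F^2}{16b^2}\Big\}.
\]
The first entry gives (b), because $\ln(1+1/(144\kappa^2))\ge1/(145\kappa^2)$. The second gives $\sigma_k^2\ge kF^2/(16b^2)$. A descent run ends with $a\sigma_k<3F$, so (c) follows. Finally, for a flat run,
\[
\|P_{U^\perp}(x^k-y)\|\le\dist(x^k,M)+\dist(y,M)\le(F_k+F)/a\le\sigma_k/2,
\]
which proves (d).
\end{proof}

A run therefore either halves the value quickly, or finds in logarithmic time a direction that lies mostly along the valley.

\subsection{The ravine perturbation}

The displacement of a flat run can be tiny. Nevertheless, a long step in its direction is safe.

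\begin{lemma}\label{lem:ravine}
Under the assumptions of Lemma \ref{lem:run}, let a flat run end at $x$ with direction $d$. If $z\in M$ and $M\cap B(z,\rho)\subseteq Z$, then
\[
\|x+\rho d-z\|^2\le\|y-z\|^2-\rho^2/2 .
\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:run}(a) to the point $z-\rho P_Ud/\|P_Ud\|\in Z$. Together with (d), this gives $\langle d,z-x\rangle\ge\rho\|P_Ud\|\ge\sqrt3\rho/2$. Hence
\[
\|x+\rho d-z\|^2\le\|x-z\|^2-(\sqrt3-1)\rho^2 ,
\]
and $\|x-z\|\le\|y-z\|$ by (a).
\end{proof}

\subsection{The algorithm and its convergence speed}

Let $\Phi$ be as in Definition \ref{def:valley}. The value $\Phi^*$ need not be known. Start with $\Delta=\Delta_0$ and a point $\bar y$ with $\Phi(\bar y)-\Phi^*\le\Delta_0$. Put
\[
T(\Delta)=C\,\frac{b^2}{a^2}\frac{R^2}{r^2}\ln\Big(2+\frac{bR}{\sqrt\Delta}\Big),
\]
where $C$ is a sufficiently large absolute constant. Repeat the following \emph{phase}.
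\begin{enumerate}
\item Set the level $\tau=\Phi(\bar y)-\Delta/2$ and put $\varphi=\Phi-\tau$.
\item Perform runs for $\varphi$ with parameter $a/3$, the first with anchor $\bar y$. If a descent run ends at $x$, the next anchor is $x$. If a flat run ends at $x$ with direction $d$, the next anchor is $x+r\sqrt\Delta\,d$.
\item Interrupt step 2 as soon as a call finds $\varphi(x)\le\Delta/4$, and replace $\bar y$ by this $x$. Also interrupt it, keeping $\bar y$, if a set to be projected onto is empty or $T(\Delta)$ calls have been made.
\item Replace $\Delta$ by $3\Delta/4$.
\end{enumerate}
The lengths of all perturbations have a finite sum, so they are bounded perturbations in the sense of \cite{bgk}. The proof below does not rely on perturbation resilience.

\begin{theorem}\label{thm:main}
For $0<\varepsilon\le\Delta_0/2$, the algorithm reaches $\Phi(\bar y)-\Phi^*\le\varepsilon$ after
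\[
O\Big(\frac{b^2}{a^2}\,\frac{R^2}{r^2}\,\ln\frac{\Delta_0}{\varepsilon}\,\ln\Big(2+\frac{bR}{\sqrt\varepsilon}\Big)\Big)
\]
calls, with an absolute implied constant. It stores a constant number of vectors and performs $O(n)$ operations per call. In particular, $O(\log^2(1/\varepsilon))$ calls suffice for every function in Proposition \ref{prop:smooth}.
\end{theorem}

\begin{proof}
It is enough to show that each phase preserves $\Phi(\bar y)-\Phi^*\le\Delta$. A phase never increases $\Phi(\bar y)$, so this is clear if $\tau<\Phi^*$. Assume $\tau\ge\Phi^*$. We show that $\bar y$ is replaced, which lowers $\Phi(\bar y)$ by at least $\Delta/4$.

Take $z$ from (V2) for $\bar y$ and $\Delta$. Until a replacement is found, each evaluated point has $\varphi(x)>\Delta/4$. Since $\tau-\Phi^*\le\Delta/2$, such a point satisfies
\[
a\dist(x,M)\le\varphi(x)+\Delta/2\le3\varphi(x).
\]
Every anchor has $F/4>\Delta/16$, and $\varphi\le\Phi-\Phi^*$. Hence the set $Z$ of every run contains $M\cap B(z,r\sqrt\Delta)$. By induction with Lemmas \ref{lem:run}(a) and \ref{lem:ravine}, all projections exist, all points stay in $B(z,R\sqrt\Delta)$, and \eqref{eq:oracle} holds with $a/3$ in place of $a$. The same lemmas show that there are at most $2R^2/r^2$ flat runs.

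Write $\kappa=b/a$ and $\Lambda=\ln(2+bR/\sqrt\Delta)$. In any run $\sigma_k\le R\sqrt\Delta$, so the run takes $O(\kappa^2\Lambda)$ calls by Lemma \ref{lem:run}(b). Anchor values lie between $\Delta/4$ and $\Delta/16+bR\sqrt\Delta$. Thus at most $O(\Lambda)$ descent runs occur consecutively, and together they take $O(\kappa^2\Lambda)$ calls by Lemma \ref{lem:run}(c). A replacement is therefore found within $O(\kappa^2\Lambda R^2/r^2)$ calls. This is less than $T(\Delta)$ if $C$ is large enough.
\end{proof}

\begin{remark}
The order $\log^2(1/\varepsilon)$ can be obtained without knowing any constant. The proof allows smaller values of $a$ and $r$, and any budget $C'\ln(2+1/\Delta)$ with $C'$ large enough. For the functions of Proposition \ref{prop:smooth}, enumerate all guesses of $(a,r,\Delta_0,C')$ by powers of two. In round $q=1,2,\dots$, restart with the $j$-th guess for $2^{q-j}$ calls, $j=1,\dots,q$, and retain the best point. If guess $j$ is valid and needs $N$ calls, the total is at most $2^{j+2}N$.
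\end{remark}

\subsection{Nested surrogate constraints}\label{sec:nested}

A surrogate constraint is itself a cut, so it can be used in another run. This handles ill-conditioning on several scales.

\begin{definition}\label{def:scales}
Let $b_1\ge a_1\ge b_2\ge a_2\ge\dots\ge b_s\ge a_s>0$. A convex function $\Phi:\R^n\to\R$ has the \emph{scales} $[a_j,b_j]$ if there are affine subspaces $\R^n=M_0\supseteq M_1\supseteq\dots\supseteq M_s=\{x^*\}$ such that, for $j=1,\dots,s$,
\[
\Phi(x)\ge a_j\dist(x,M_j)\ \text{ on }\R^n,\qquad\Phi(x)\le b_j\|x-x^*\|\ \text{ on }M_{j-1}.
\]
\end{definition}

An example is $\Phi(x)=h(A(x-x^*))$, where $h$ is any convex function with $\|\cdot\|\le h\le\vartheta\|\cdot\|$ and $A$ is injective with singular values in $\bigcup_j[a_j,b_j/\vartheta]$. Put $\kappa_j=b_j/a_j$ and
\[
K_j=\kappa_j^2\ln\frac{2b_j}{b_{j+1}}\quad(j<s),\qquad K_s=\kappa_s^2\ln\frac1\varepsilon,\qquad K=K_1\cdots K_s .
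\]

\begin{theorem}\label{thm:multi}
Let $\Phi$ have the scales $[a_j,b_j]$ and let $0<\varepsilon\le1/2$. Given $x^0$ and the numbers $b_j$, nested runs reach $\|x-x^*\|\le\varepsilon\|x^0-x^*\|$ within $C_sK$ calls, where $C_s$ depends only on $s$. They store $O(s)$ vectors and project onto at most two half-spaces at a time.
\end{theorem}

\begin{proof}
Let $\gamma_j(x)=\max_{i\ge j}a_i\dist(x,M_i)$ and $c_j=17^{1-j}$. We construct cut oracles $\mathcal O_j$ for $\Phi$ whose answer $\ell$ at $x$ satisfies
\begin{equation}\label{eq:Oj}
\|\nabla\ell\|\le2b_j,\qquad\ell(x)\ge c_j\gamma_j(x).
\end{equation}
Let $U_j$ be the direction space of $M_j$. The upper bounds in Definition \ref{def:scales} imply
\begin{equation}\label{eq:slope}
\|P_{U_{j-1}}\nabla\ell\|\le b_j\quad\text{for every cut }\ell .
\end{equation}
In particular, linearization is an oracle $\mathcal O_1$.

Suppose that $\mathcal O_j$ is available, $j<s$, and write $B=b_{j+1}$. Since $\Phi\ge0$, each cut $S$ gives a cut $\widehat S=\min\{1,2B/\|\nabla S\|\}\,S$ whose gradient has norm at most $2B$. (Take $\widehat S=S$ if $\nabla S=0$.)

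To evaluate $\mathcal O_{j+1}$ at $x$, perform runs with the oracle $\mathcal O_j$. The first is anchored at $y_0=x$, and each later one at the end of its predecessor. Lemma \ref{lem:run} applies with $a=c_ja_j$, $b=2b_j$ and $M=M_j$. At a given moment, let $y_0,\dots,y_l$ be the anchors so far, let $F$ be the value at $y_l$, and let $p=y_{l+1}$ be the newest point. Lemma \ref{lem:run}(a) gives
\[
y_i-y_{i+1}=\lambda^i\nabla S^i,\qquad S^i(y_{i+1})\ge F/4,
\]
where $S^i$ is the latest surrogate of run $i$. Put $\bar S=\sum\lambda^iS^i/\sum\lambda^i$, which requires only running sums.

Whenever a point $p$ is computed, regard $\widehat{S^l}$ and $\widehat{\bar S}$ as candidates. Among the zero function and all candidates so far, retain the one with the largest value $v$ at $x$. Return it as soon as $v\ge F/16$. This test is made for each new anchor, and for each new point $p$ before $\mathcal O_j$ is applied to it.

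The inequalities $\langle y_i-y_{i+1},x-y_{i+1}\rangle\ge\frac12(\|x-y_{i+1}\|^2-\|x-y_i\|^2)$ telescope, and $\nabla\bar S=(x-p)/\sum\lambda^i$. Therefore
\[
\bar S(x)\ge F/4+\tfrac12\|\nabla\bar S\|\,\|x-p\|,
\]
so that $v\ge\min\{F/4,B\|x-p\|\}$. Consequently, every point $p$ at which $\mathcal O_j$ is applied satisfies
\begin{equation}\label{eq:near}
B\|x-p\|\le v .
\end{equation}
This remains true later, because $v$ never decreases.

No run ends as a flat run. Otherwise Lemma \ref{lem:run}(d) and \eqref{eq:slope} would give $\|\nabla S^l\|\le2B$. Then
\[
v\ge S^l(x)\ge F/4-2B\|x-p\|\ge F/4-2v,
\]
and the procedure would already have returned. In particular, the test for flatness can be omitted, and $a_j$ need not be known.

On return we have $F\le16v$, and the current anchor $y$ satisfies \eqref{eq:near}. As $\gamma_{j+1}$ is $B$-Lipschitz and $\gamma_{j+1}\le\gamma_j$,
\[
c_j\gamma_{j+1}(x)\le c_j\gamma_j(y)+B\|x-y\|\le F+v\le17v .
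\]
This proves \eqref{eq:Oj} for $j+1$.

It remains to count the steps. Let $F^0$ be the value at $y_0$. If $F^0=0$, the procedure returns at once. Otherwise the first candidate gives $v\ge F^0B/b_j$, so there are at most $1+\log_2(b_j/B)$ descent runs. In the final run, all points at which $\mathcal O_j$ is applied have $\sigma_k\le2v/B<F/(8B)$ by \eqref{eq:near}. By Lemma \ref{lem:run}(b) and (c), one evaluation of $\mathcal O_{j+1}$ uses $O(K_j/c_j^2)$ evaluations of $\mathcal O_j$.

Finally, iterate $x\mapsto P_{\{\ell\le0\}}(x)$, where $\ell$ is the answer of $\mathcal O_s$ at $x$. Since $\ell(x^*)\le0$, \eqref{eq:Oj} shows that each step multiplies $\|x-x^*\|^2$ by at most $1-c_s^2/(4\kappa_s^2)$. So $O(K_s/c_s^2)$ steps suffice.
\end{proof}

\subsection{Optimality of the convergence speed}

In this subsection a \emph{method} is any deterministic rule that chooses each query point from the answers to its previous calls. It may know $\Phi^*$ and all constants, and its memory is unlimited. Its output is counted as a query.

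Let $E_i$ be the span of the first $i$ coordinate vectors, with $E_0=\{0\}$. We write $z_{\le i}$ and $z_{<i}$ for initial segments of a vector. A convex function $G:\R^N\to\R$ is a \emph{chain} if, for $i=1,\dots,N$,
\[
G(z')\ge G(z)\quad\text{whenever }z\in E_{i-1}\text{ and }z'_{\le i}=z_{\le i}.
\]
It has \emph{slope} $B$ if $G(z')\ge G(z)-B|z_i'|$ whenever $z\in E_{i-1}$ and $z'_{<i}=z_{<i}$. A $B$-Lipschitz chain has slope $B$. The next lemma is the usual resisting oracle argument \cite{cdhs,ny}.

\begin{lemma}\label{lem:resist}
Let $G$ be a chain on $\R^N$, let $a>0$ and let $n\ge2N$. For every method there are a linear isometry $Q:\R^N\to\R^n$ and valid answers for
\[
\Phi(x)=G(Q^Tx)+a\|x-QQ^Tx\|
\]
such that the last coordinate of $Q^Tx$ vanishes at each of the first $N$ queries.
\end{lemma}

\begin{proof}
After the query $x^k$, choose the $k$-th column of $Q$ orthogonal to the earlier columns and to $x^1,\dots,x^k$. Then $Q^Tx^k\in E_{k-1}$, and both this vector and $x^k-QQ^Tx^k$ are already determined. The point $Q^Tx^k$ minimizes $G$ on $Q^Tx^k+E_k^\perp$, so $G$ has a subgradient there that lies in $E_k$. Thus an answer can be given which depends only on the first $k$ columns.
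\end{proof}

We start from a chain with one scale. Let $\nu\ge2$ and $\delta>0$, and put $T_i=\delta(1-\nu^{-2})^{(i-1)/2}$. Define $\zeta\in\R^N$ by $\zeta_i=T_i/\nu$ for $i<N$ and $\zeta_N=T_N$. Then $T_i^2=\sum_{j\ge i}\zeta_j^2$, so
\[
\|\zeta\|=\delta,\qquad\zeta_N\ge\delta e^{-(N-1)/\nu^2}.
\]
Set
\[
h_i(z)=\big(\|(z-\zeta)_{<i}\|^2+(T_i/\zeta_i)^2(z_i-\zeta_i)^2\big)^{1/2},\qquad h=\max_{i\le N}h_i .
\]

\begin{lemma}\label{lem:h}
The function $h$ is a $\nu$-Lipschitz chain with $\|z-\zeta\|\le h(z)\le\nu\|z-\zeta\|$. The function $h^2$ is a chain with slope $2\nu\delta$.
\end{lemma}

\begin{proof}
The bounds follow from $1\le T_i/\zeta_i\le\nu$ and $h_N(z)=\|z-\zeta\|$. Let $z\in E_{i-1}$. Then $h_j(z)=\|z-\zeta\|$ for all $j\ge i$, so $h(z)=\max_{j\le i}h_j(z)$. If $z'_{<i}=z_{<i}$, then $h_j(z')=h_j(z)$ for $j<i$, and
\[
h_i(z')^2\ge h_i(z)^2-2(T_i^2/\zeta_i)|z_i'|\ge h_i(z)^2-2\nu\delta|z_i'| .
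\]
This proves the claim for $h^2$. The case $z_i'=0$ shows that $h$ is a chain.
\end{proof}

The main construction replaces each coordinate of a chain by $D$ coordinates. The new directions become the steep sides of a valley, and the old function becomes its floor.

\begin{lemma}\label{lem:lift}
Let $G$ be a chain on $\R^N$ with slope $B$. Let $\kappa\ge2$, let $D\ge2$ be an integer, and suppose that
\begin{equation}\label{eq:room}
8B\sqrt{ND}\,e^{D/\kappa^2}\le a .
\end{equation}
Then there are a linear isometry $W:\R^N\to\R^{ND}$, a linear left inverse $\Pi$ of $W$ with $\|\Pi\|\le\sqrt2$, and a seminorm $\Psi$ on $\R^{ND}$ such that
\[
\Psi\circ W=0,\qquad a\|x-W\Pi x\|\le\Psi(x)\le2\kappa a\|x\|,
\]
and $G\circ\Pi+\Psi$ is a chain.
\end{lemma}

\begin{proof}
Define a unit vector $w\in\R^D$ with positive entries by
\[
\|w_{\le j}\|^2=\tfrac12(1-\kappa^{-2})^{D-1-j}\quad(1\le j<D),\qquad w_D^2=\tfrac12 .
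\]
Then $\|w_{\le j}\|\le\kappa w_j$, and hence $w_j\ge e^{-D/\kappa^2}/(2\kappa)$, for all $j$. For $\xi\in\R^D$ put $\pi_j(\xi)=\xi_j/w_j$ and
\[
\psi(\xi)=\max_{j\le D}\|(\xi-\pi_j(\xi)w)_{\le j}\|,\qquad\chi(\xi)=\sum_{j<D}|\pi_{j+1}(\xi)-\pi_j(\xi)| .
\]
Both are seminorms that vanish at $w$. Write $x\in\R^{ND}$ in consecutive blocks $\xi^1,\dots,\xi^N$, and define
\begin{gather*}
Wz=(z_1w,\dots,z_Nw),\qquad\Pi x=(\pi_D(\xi^1),\dots,\pi_D(\xi^N)),\\
\Psi(x)=a\Big(\sum_i\psi(\xi^i)^2\Big)^{1/2}+B\sum_i\chi(\xi^i).
\end{gather*}
The term $j=D$ in $\psi$ gives the lower bound on $\Psi$. We also have $\psi(\xi)\le(1+\kappa)\|\xi\|$ and, by \eqref{eq:room},
\[
B\sum_i\chi(\xi^i)\le4\kappa B\sqrt{ND}\,e^{D/\kappa^2}\|x\|\le\tfrac12\kappa a\|x\| .
\]
These give the upper bound, since $\kappa\ge2$.

Now let $x\in E_{k-1}$ and $x'_{\le k}=x_{\le k}$. Suppose that coordinate $k$ is entry $j$ of block $i$, and denote this block of $x$ and $x'$ by $\xi$ and $\xi'$. Then $\Pi x\in E_{i-1}$ and $(\Pi x')_{<i}=(\Pi x)_{<i}$, so
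\[
G(\Pi x')\ge G(\Pi x)-B|\pi_D(\xi')| .
\]
We have $\pi_l(\xi)=0$ for $l\ge j$ and $\xi'_{\le j}=\xi_{\le j}$. The triangle inequality therefore gives
\[
\chi(\xi')\ge\chi(\xi)+|\pi_D(\xi')| .
\]
All terms of $\psi(\xi)$ with index at least $j$ equal $\|\xi\|$, and the first $j$ terms are the same for $\xi'$. Hence $\psi(\xi')\ge\psi(\xi)$. The earlier blocks of $x$ and $x'$ agree, and the later blocks of $x$ vanish. Adding these estimates proves the chain property.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\kappa,\nu\ge2$. Let $\varepsilon>0$ be sufficiently small in terms of $\kappa$ and $\nu$, and let $n\ge\kappa^2\nu^2\ln^2(1/\varepsilon)$. For every method there is a finite maximum $\Phi$ of convex quadratic functions on $\R^n$ with the following properties.
\begin{itemize}
\item[(a)] $\Phi$ has a quadratic valley with constants $(\frac12,9\kappa,\frac1{4\nu},3)$ up to height $\Delta_0=\nu^{-4}$. Moreover $\Phi^*=0$ and $\Phi(0)\le\Delta_0$.
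\item[(b)] For a valid choice of subgradients, the method makes at least
\[
\tfrac1{100}\,\kappa^2\nu^2\ln^2(1/\varepsilon)
\]
calls before it finds a point with $\Phi\le\varepsilon$.
\end{itemize}
\end{theorem}

\begin{proof}
Take
\[
\delta=\varepsilon^{1/4},\qquad N=\lfloor\tfrac18\nu^2\ln(1/\varepsilon)\rfloor,\qquad D=\lfloor\tfrac18\kappa^2\ln(1/\varepsilon)\rfloor .
\]
For $G=h^2$ and $B=2\nu\delta$, the left side of \eqref{eq:room} is at most $16\nu\sqrt{ND}\,\varepsilon^{1/8}$. This is less than $1$ for small $\varepsilon$. Lemmas \ref{lem:lift} and \ref{lem:resist}, both with $a=1$, yield a function
\[
\Phi(x)=h(z(x))^2+\Theta(x),\qquad z(x)=\Pi Q^Tx .
\]
Here $\Theta$ is a $(2\kappa+1)$-Lipschitz seminorm that vanishes on the range $M$ of $QW$, and $\Theta(x)\ge\|x-QWz(x)\|$. Each of the first $ND$ queries has $z_N(x)=0$, and hence
\[
\Phi(x)\ge\zeta_N^2\ge\varepsilon^{3/4}>\varepsilon .
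\]
This proves (b).

Replace $\Theta$ by the maximum $\Theta'$ of finitely many of its linear minorants. Choose them so that $\Theta'\ge\Theta/2$ and so that the subgradients of $\Theta$ used in the $ND$ answers are included. The answers remain valid, and $\Phi$ is now a finite maximum of convex quadratics. They all vanish at $x^*=QW\zeta$, and their Hessians have norm at most $4\nu^2$.

Condition (V1) holds with $a=1/2$. For (V2) we use the center $x^*$. If $\Phi(y)\le\Delta\le\Delta_0$, then
\[
\|y-x^*\|\le\|z(y)-\zeta\|+\Theta(y)\le\sqrt\Delta+2\Delta\le3\sqrt\Delta .
\]
On $M$ we have $\Phi(x)\le\nu^2\|x-x^*\|^2$, which permits $r=1/(4\nu)$. Subgradients on $B(x^*,3\sqrt\Delta)$ have norm at most $2\kappa+1+12\nu^2\sqrt\Delta\le9\kappa$. Finally $\Phi(0)=\sqrt\varepsilon\le\Delta_0$.
\end{proof}

For these constants and small $\varepsilon$, Theorem \ref{thm:main} gives $O(\kappa^2\nu^2\ln^2(1/\varepsilon))$ calls. The two bounds agree up to an absolute factor. There is no conflict with \cite{zs}, because the number of pieces grows as $\varepsilon$ decreases.

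\begin{remark}
The second logarithm persists in the nondegenerate setting of a smooth active manifold with strict complementarity. Let $\eta$ be a $C^\infty$ function with $\eta(u)=u^2$ on $[-\delta,\delta]$, $0\le\eta''\le2$ and $|\eta'|\le4\delta$. In place of $h^2$ use
\[
G(z)=\tfrac12\|z\|^2+\tfrac12z_N^2+\sum_{i=1}^N\eta(z_i-z_{i-1}),\qquad z_0:=\delta,
\]
a variant of Nesterov's tridiagonal function \cite{nest}. At $z\in E_{i-1}$ its gradient lies in $E_i$ and has $i$-th entry at most $4\delta$ in modulus. So $G$ is a chain with slope $4\delta$. It is $1$-strongly convex with minimizer $z_i=2^{-i}\delta$. Take $\kappa=2$ and $N=\lfloor\frac18\log_2(1/\varepsilon)\rfloor$, with $\delta$ and $D$ as above. Then the first $ND$ queries have error at least $\varepsilon^{3/4}/2$. The resulting $\Phi$ is a seminorm between $\dist(\cdot,M)$ and $5\dist(\cdot,M)$, plus a smooth convex function whose Hessian has norm at most $20$ and which is $1$-strongly convex on $M$.
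\end{remark}

\begin{theorem}\label{thm:multilower}
In the notation of Section \ref{sec:nested}, suppose that $\varepsilon\le2^{-s}$, that $\kappa_j\ge8$ for all $j$, and that $a_j/b_{j+1}\ge K^2$ for $j<s$. Let $n\ge2K$. For every method there is a function with the scales $[a_j,b_j]$ and $\|x^*\|=1$ on which, for a valid choice of subgradients, it makes at least $128^{-s}K$ calls before it finds a point with $\|x-x^*\|\le\varepsilon$.
\end{theorem}

\begin{proof}
Put $\nu_j=\kappa_j/4\ge2$, $\Gamma_j=a_j/b_{j+1}$, and
\[
D_j=\lceil\tfrac14\nu_j^2\ln\Gamma_j\rceil\quad(j<s),\qquad D_s=\lceil\tfrac12\nu_s^2\ln(1/\varepsilon)\rceil .
\]
All $K_j$ are at least $1$. For $j<s$ we have $\sqrt{\Gamma_j}\ge K\ge\kappa_j^2\ge64$, and so $\Gamma_j\le2b_j/b_{j+1}\le\Gamma_j^2$. It follows that $K_j/128\le D_j\le K_j$ for every $j$.

Let $G_s=a_sh$, where $h$ is built with $\nu=\nu_s$, $\delta=1$ and $N=D_s$. Then $\zeta_N>\sqrt\varepsilon$. For $j=s-1,\dots,1$, apply Lemma \ref{lem:lift} to $G_{j+1}$ with $B=b_{j+1}$, $a=a_j$, $\kappa=\nu_j$ and $D=D_j$, and put $G_j=G_{j+1}\circ\Pi_j+\Psi_j$. Condition \eqref{eq:room} holds because
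\[
8\sqrt{D_j\cdots D_s}\;e^{D_j/\nu_j^2}\le8\sqrt K\,e^{1/4}\Gamma_j^{1/4}\le11\sqrt{\Gamma_j}\le\Gamma_j .
\]
The function $G_s$ is $(b_s/4)$-Lipschitz. Inductively, $G_j$ has Lipschitz constant at most $\sqrt2\,b_{j+1}+2\nu_ja_j\le3b_j/4$. This supplies the slope needed at the next step.

Apply Lemma \ref{lem:resist} to $G_1$ with $a=a_1$. The resulting $\Phi$ is $b_1$-Lipschitz. For $1\le j<s$ let $M_j$ be the range of $QW_1\cdots W_j$, and put $x^*=QW_1\cdots W_{s-1}\zeta$. The upper bounds of Definition \ref{def:scales} follow from $G_j\circ W_j=G_{j+1}$. The lower bounds follow by induction from $h(z)\ge\|z-\zeta\|$ and
\[
G_j(x)\ge G_{j+1}(\Pi_jx)+a_j\|x-W_j\Pi_jx\|,
\]
using the triangle inequality and $a_1\ge\dots\ge a_s$.

The last coordinate of $Q^Tx^*$ equals $2^{-(s-1)/2}\zeta_N>\varepsilon$. That coordinate vanishes at the first $D_1\cdots D_s\ge128^{-s}K$ queries.
\end{proof}

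\section{Demonstrations}\label{sec:demo}

We compare the method with its predecessors on an explicit system and then turn to the model of \cite{bgk}. Both discussions are analytical.

\subsection{A quadratic feasibility problem}\label{sec:example}

The following is a curved version of the linear test problem in \cite{bgk}. For $d\ge2$ and $x=(v,u)\in\R^d\times\R$, consider the $2d$ inequalities
\[
v_1+u^2\le0,\ \dots,\ v_d+u^2\le0,\qquad-v_1+u^2\le0,\ \dots,\ -v_d+u^2\le0 .
\]
Here $\Phi=\|v\|_\infty+u^2$. Start at $v=0$ and $u_0=(32d)^{-1/2}$.

Apply unrelaxed cyclic subgradient projections in the listed order, and let $e_k$ be the violation of the constraint visited at step $k$. Then $e_k=u_k^2$ for $k<d$, and
\[
u_{k+1}=u_k\Big(1-\frac{2e_k}{1+4u_k^2}\Big),\qquad e_{k+d}=2u_ku_{k+1}-u_k^2+u_{k+d}^2 .
\]
With $u_k=u_0$ for $k<0$, induction gives $0<e_k\le2u_{k-d}^2$ and $(1-\frac1{8d})u_k\le u_{k+1}<u_k$. Hence $u_{k-d}\le2u_k$ and $u_{k+1}\ge u_k(1-16u_k^2)$. This implies $u_{k+1}^{-2}\le u_k^{-2}+96$, so
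\begin{equation}\label{eq:slow}
\Phi(x^k)\ge\frac1{32d+96k}.
\end{equation}
Any two steps fewer than $d$ iterations apart have a positive inner product. Thus neither the heavy ball nor the surrogate constraint perturbation of \cite{bgk} is ever triggered. For the same reason, projecting the current iterate onto the last $d$ half-spaces at once produces the same sequence. No fixed memory of this kind repairs the cyclic method for all $d$.

Simultaneous subgradient projections with equal weights and any relaxation in $(0,2)$ keep $v=0$ and satisfy $u_{k+1}\ge u_k(1-4u_k^2)$. All their steps point in the same direction, so again no perturbation is triggered and \eqref{eq:slow} holds.

On the other hand, $\Phi$ has a quadratic valley along the $u$-axis with constants $(d^{-1/2},2,\frac14,2)$ up to height $u_0^2$. Theorem \ref{thm:main} gives accuracy $\varepsilon$ in $O(d\log^2(1/\varepsilon))$ calls.

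\subsection{Intensity-modulated radiation therapy}

The planning model of \cite{bgk} has a convex quadratic objective. Its tail penalty constraints are equivalent to linear bounds on individual voxel doses, and the fluence is nonnegative. Assume that the model is feasible and has a bounded solution set. Form \eqref{eq:pen} from these linear inequalities, with $\omega$ large enough. Multipliers exist because the constraints are linear.

The function $\Phi$ is then convex and piecewise quadratic on finitely many polyhedra. By \cite{li}, such a function grows quadratically near its set of minimizers. Proposition \ref{prop:smooth} and Theorem \ref{thm:main} give a plan that is $\varepsilon$-feasible and $\varepsilon$-optimal after $O(\log^2(1/\varepsilon))$ dose and gradient evaluations. Two half-spaces are used at a time, however many voxel bounds are active. The constant depends on the case, and we make no claim about running times on clinical data.

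\section{Conclusions}

One surrogate constraint, accumulated from a fixed anchor and followed by a ravine perturbation, reduces the number of subgradient projections from order $1/\varepsilon$ to order $\log^2(1/\varepsilon)$. This holds for all smooth convex systems with quadratic growth and a bounded solution set. Nesting the construction makes the cost of each gap between scales logarithmic. In high dimension the first bound is optimal, and so is the second when the scales are well separated.

The lower bounds concern deterministic methods that receive one subgradient of $\Phi$ per call. They do not cover randomized methods or methods that inspect all constraints separately. We also leave open whether a constant number of half-spaces gives a polylogarithmic bound for every system of convex polynomial inequalities when quadratic growth fails.

\end{document}
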